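# Transfer of Gaussian risk bounds to nonparametric location regression with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal rates for regression with right-censored responses have usually been obtained one function class at a time, under regularity conditions on the error and censoring laws. This paper proves a general transfer theorem. Suppose that the regression function is bounded, that the errors are i.i.d. and independent of the regressors and censoring times, and that the conditional probability of an uncensored response is bounded below. For every estimate in uncensored Gaussian regression with a suitable fixed noise level, we construct an estimate from the censored data whose risk for the centered regression function is at most a constant times the Gaussian risk plus $1/n$, simultaneously at all such functions. The design is fixed, or random with a law known up to a bounded density ratio. The errors need no density or moments, only a known bound on one quantile of their absolute value. The censoring law may depend on the regressors arbitrarily. Centering is unavoidable in this generality. When censoring is independent of the regressors and can exceed the bound on the regression function, we also find the order of the minimax risk without centering, for bounded convex classes containing the small constants and errors with bounded $q$th moment, $q\ge2$. The estimates are built from tests and are not computationally efficient.

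**Keywords:** nonparametric regression, censored data, optimal rates of convergence, robust tests, Gehan statistic, model selection.

We study the location model

$$Y_i=h(X_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$

in which only $X_i$, $z_i=\min\{Y_i,C_i\}$ and $\delta_i=I(Y_i\le C_i)$ are recorded. Given the regressors, $\varepsilon_1,\dots,\varepsilon_n,C_1,\dots,C_n$ are independent. The errors have a common unknown law $F$ that does not depend on the regressors. The law of $C_i$ on $(-\infty,\infty]$ is unknown and may depend on $X_i$. For logarithms of lifetimes, (1) is the nonparametric accelerated failure time model.

Shi, Wang and Zhang [1] asked whether an estimate based on such data can converge as fast as the best estimate based on complete data. They obtained Stone's rate [2] by fitting splines to the synthetic responses of ref. [3]. Their conditions include smoothness $r>J/2$ in dimension $J$, a common continuous censoring law, and integrability conditions linking its tail to that of $Y$. Data transformations and censoring weights have also led to local linear, universally consistent and adaptive estimates [4–6]. These methods estimate an auxiliary distribution, and recover the mean only when follow-up reaches the upper tail of the response.

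The location structure can compensate for short follow-up. It was used in ref. [7] for a fixed censoring point and in ref. [8] for random censoring, with smooth regression functions and smooth laws. Gehan's rank statistic [9] gives a monotone estimating equation that needs no censoring model [10]. It has been used to fit neural networks [11], and for inference in partially linear models when rates for the nonparametric components are assumed [12]. For complete data much more is known: local entropy determines the minimax rate over general classes, even with heavy-tailed errors (see ref. [13] and its references). To our knowledge, there is no counterpart for model (1) with unknown $F$ and unrestricted censoring.

In this paper we answer the question of ref. [1], up to an additive constant in $h$, for all bounded function classes at once. Under Assumptions A1–A3 below, whatever an estimate achieves in Gaussian regression, including adaptation, can be achieved up to a constant factor and a term of order $1/n$ from censored data. We then examine what it costs to estimate the additive constant.

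The passage from tests to estimates follows Le Cam [14] and Birgé [15]; see also ref. [16]. The new ingredient is a test between two $L_2$ balls that works for all $F$ and all censoring laws satisfying A3. The difficulty is that the mean of Gehan's statistic, although monotone in the shift, need not be continuous. A few poorly fitted subjects, censored near a point where $F$ concentrates, can outweigh all the others. Estimating $F$ first is not an option, because $F$ cannot be estimated uniformly consistently in this model. We overcome this by stopping the statistic at points where the error law is most concentrated, chosen scale by scale.

## 1 Main results

The regressors take values in an arbitrary measurable space, and $n\ge2$. For a known probability measure $\nu$, let $\|\cdot\|$ be the norm of $L_2(\nu)$ and put $h^\circ=h-\int h\,d\nu$. We use three assumptions.

**A1.** Either (i) the $X_i$ are fixed and $\nu$ is their empirical distribution, or (ii) they are i.i.d. with an unknown density $f$ with respect to $\nu$, where $0<b_1\le f\le b_2<\infty$.

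**A2.** $\sup|h|\le M$.

**A3.** For some $p\in(0,1]$ and $L>0$, we have $P(\delta_i=1\mid X_1,\dots,X_n)\ge p$ for every $i$, and $P(|\varepsilon_1|>L)\le p/4$.

Some condition like the first part of A3 is needed, since $h$ is not identified where all responses are censored. The second part holds for every $F$ if $L$ is large enough. Unless stated otherwise, $K$ and $c$ denote positive constants that depend only on $M,L,p,b_1,b_2$ and may change from line to line.

The *Gaussian experiment* with noise level $\sigma_0$ consists of the uncensored pairs $(X_i,\,g(X_i)+\sigma_0N_i)$, $1\le i\le n$, with independent standard normal $N_i$. The $X_i$ are the same fixed points in case (i), and are i.i.d. with law $\nu$ in case (ii). For an estimate $\tilde h$ in this experiment, write $\tilde R(g)=E_g\|\tilde h-g\|^2$. Let

$$\mathcal G=\Big\{g:\ \sup|g|\le 2M,\ \int g\,d\nu=0\Big\}.$$

**Theorem 1.** There are constants $\sigma_0\ge L$ and $K$, depending only on $M,L,p,b_1,b_2$, with the following property. For every $n$, every $\nu$ and every estimate $\tilde h$ in the Gaussian experiment with noise level $\sigma_0$, there is an estimate $\hat h\in\mathcal G$ based on $(X_i,z_i,\delta_i)_{i\le n}$ such that, in every model satisfying A1–A3,

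$$E\|\hat h-h^\circ\|^2\le K\Big[\inf_{g\in\mathcal G}\big\{\|h^\circ-g\|^2+\tilde R(g)\big\}+\frac1n\Big]. \tag{2}$$

In particular, $E\|\hat h-h^\circ\|^2\le K\{\tilde R(h^\circ)+1/n\}$.

The estimate depends only on $\tilde h$, $\nu$ and the constants in A1–A3. No function class appears in the theorem, so no convexity or entropy condition is involved. We give three consequences.

For a class $\mathcal H$ of centered functions bounded by $M$, let $R_n^c(\mathcal H)$ be the minimax risk over all models satisfying A1–A3 with $h\in\mathcal H$. Let $R_n^g(\mathcal H,\sigma)$ be the minimax risk in the Gaussian experiment with noise level $\sigma$.

**Corollary 1.** For every such class, with $\sigma_1=L\sqrt p/2$,

$$R_n^g(\mathcal H,\sigma_1)\le R_n^c(\mathcal H)\le K\{R_n^g(\mathcal H,\sigma_0)+1/n\}.$$

If $\theta\mathcal H\subset\mathcal H$ for $0\le\theta\le1$, then $\sigma_0$ can be replaced by $\sigma_1$ on the right.

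Thus Gaussian minimax rates for bounded additive, sparse, shape-constrained or compositional classes carry over to the centered function under censoring.

Let $r=m+\gamma$, with $m\ge0$ an integer and $0<\gamma\le1$. Let $\mathcal H_r$ consist of the functions on $[0,1]^J$ that are bounded by $M$ and whose partial derivatives of order $m$ are Hölder with exponent $\gamma$ and constant $W_0>0$. For a multi-index $u$, let $[u]$ be its order.

**Corollary 2.** Let $\nu$ be Lebesgue measure on $[0,1]^J$. For any $r>0$ there is an estimate such that, under A1(ii), A3 and $h\in\mathcal H_r$,

$$E\|D^u\hat h-D^uh^\circ\|^2\le Kn^{-2(r-[u])/(2r+J)},\qquad 0\le[u]\le m.$$

Here $K$ also depends on $r,J,W_0$.

The next result concerns selection, for example of spline knots. Write

$$|\varphi|_n^2=\min_a\ n^{-1}\sum_{i=1}^n(\varphi(X_i)-a)^2.$$

**Corollary 3.** Let $S_\lambda$, $\lambda\in\Lambda$, be countably many linear spaces of dimensions $N(\lambda)$, and let $\sum_\lambda e^{-x_\lambda}\le1$. There is an estimate such that, under A1(i), A2 and A3,

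$$E|\hat h-h|_n^2\le K\inf_{\lambda\in\Lambda}\Big\{\inf_{g\in S_\lambda}|h-g|_n^2+\frac{N(\lambda)+x_\lambda+1}{n}\Big\}.$$

We do not claim the leading constant one, which ref. [1] considers under its stronger conditions.

We now turn to the additive constant, whose dependence on follow-up is familiar from linear models [17]. Let the $X_i$ be i.i.d. with law $\nu$. Let the $C_i$ be i.i.d. with law $G$ and independent of the regressors, and put $\bar G(t)=P(C_1>t)$. For $q\ge2$ and $\sigma>0$, let $\mathcal F_q$ be the set of error laws with $E\varepsilon=0$ and $E|\varepsilon|^q\le\sigma^q$.

Denote by $R_n(\mathcal H,G)$ the minimax value of $E\|\hat h-h\|^2$ over $h\in\mathcal H$ and $F\in\mathcal F_q$, and by $R_n(\mathcal H)$ the same quantity for complete data. Define

$$\omega_n(G)=\sup_{t\ge1}\frac{t^{2-q}}{\max\{t^q,\ n\bar G(t)\}}.$$

The notation $a_n\sim b_n$ means that $a_n/b_n$ is bounded away from zero and infinity.

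**Theorem 2.** Let $\mathcal H$ be a convex class of functions bounded by $M$ that contains the constants in $[-a_0,a_0]$ for some $a_0>0$. Suppose that $\bar G(M+v_0)\ge p_0$ for some $v_0,p_0>0$. Then

$$R_n(\mathcal H,G)\sim R_n(\mathcal H)+\omega_n(G),$$

with constants depending only on $q,\sigma,M,a_0,v_0,p_0$. The estimate attaining this order uses $G$ only through $v_0$ and $p_0$.

The price of censoring is therefore additive, and its order is the same for all these classes.

**Corollary 4.** In Theorem 2, take $\mathcal H=\mathcal H_r$ and let $\nu$ have a Lebesgue density bounded away from zero and infinity on $[0,1]^J$. Then $R_n(\mathcal H_r,G)\sim n^{-2r/(2r+J)}$ if and only if

$$\liminf_{t\to\infty}\ t^{\,q-2+(q-1)J/r}\,\bar G(t)>0.$$

For errors of bounded variance the criterion is $\liminf t^{J/r}\bar G(t)>0$. If censoring may depend on the regressors, the additive constant is lost even with bounded errors and complete follow-up for half of the subjects.

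**Theorem 3.** Let the $X_i$ be i.i.d. uniform on $[0,1]^J$, and let $M=1$. Consider all models with $h\in\mathcal H_r$, $E\varepsilon=0$, $|\varepsilon|\le1$ and $P(C_i=2\mid X_i)\ge1/2$. For every $n$ and every estimate $\hat h$, the supremum of $E\|\hat h-h\|^2$ over these models is at least $1/144$.

These models satisfy A1–A3, so the centering in Theorem 1 cannot be removed.

## 2 Proof of Theorem 1

The main step is the following lemma. Until its proof is complete, the regressors are fixed.

**Lemma 1.** There is $\kappa>0$, depending only on $M,L,p$, with the following property. For any $g_1,g_2$ bounded by $2M$, there is a test between $g_1$ and $g_2$ such that, under A3, for $k=1,2$,

$$|h-g_k|_n\le\kappa|g_1-g_2|_n\quad\Longrightarrow\quad P(\text{the test rejects }g_k)\le K\exp(-cn|g_1-g_2|_n^2).$$

We may assume $|g_1-g_2|_n>0$. Let $w_i$ be $g_1(X_i)-g_2(X_i)$ minus a median of these $n$ numbers, and put $W^2=n^{-1}\sum w_i^2$. Then $|w_i|\le8M$ and $W\ge|g_1-g_2|_n$. Interchanging $g_1$ and $g_2$ if necessary, we may assume that $n^{-1}\sum_{w_i>0}w_i^2\ge W^2/2$.

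Let $\mathcal S$ be the set of *scales* $s=2^kW/2\le8M$, $k=0,1,\dots$, and put

$$A_s=\{i:\ s<w_i\le2s\},\qquad B=\{j:\ -2W\le w_j\le0\}.$$

At least $n/2$ of the $w_j$ are nonpositive, and at most $n/4$ are below $-2W$. The indices with $0<w_i\le W/2$ contribute at most $W^2/4$ to $n^{-1}\sum w_i^2$. Hence

$$|B|\ge\frac n4,\qquad \frac{W^2}{16}\le\frac1n\sum_{s\in\mathcal S}s^2|A_s|\le W^2,\qquad \frac1n\sum_{s\in\mathcal S}s|A_s|\le W. \tag{3}$$

The test uses $O_i=(e_i,\delta_i)$, where $e_i=z_i-\{g_1(X_i)+g_2(X_i)\}/2$. Let $\mathcal P_+$ and $\mathcal P_-$ be the sets of laws of $(O_1,\dots,O_n)$ of the form

$$e_i=\min\{\xi_i,V_i\}+d_i,\qquad \delta_i=I(\xi_i\le V_i),\qquad d_i=\pm w_i/2+\eta_i, \tag{4}$$

with the corresponding sign, subject to the following conditions:

- the numbers $\eta_i$ satisfy $n^{-1}\sum\eta_i^2\le\kappa^2W^2$;
- all the $\xi_i$ and $V_i$ are independent, and $P(\xi_i\le V_i)\ge p$;
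- the $\xi_i$ have a common law $F$ giving mass at least $1-p/4$ to some closed interval of length $2L$.

After absorbing a constant into the errors, the hypothesis of Lemma 1 puts the law of the data in $\mathcal P_+$ when $k=1$, and in $\mathcal P_-$ when $k=2$.

For a law of the form (4), choose $b$ with $P(\xi_1<b)\le p/2\le P(\xi_1\le b)$. Then

$$P(V_i\ge b)\ge p/2,\qquad P(\xi_1\ge b)\ge1/2,\qquad F([b-2L,b])\ge p/4. \tag{5}$$

The first inequality follows from $p\le P(\xi_i<b)+P(V_i\ge b)$. For the last, the interval of length $2L$ has mass at least $p/4$ in $(-\infty,b]$ and positive mass in $[b,\infty)$, so it contains $b$.

Gehan's kernel stopped at $u$ is

$$k_u\big((e,\delta),(e',\delta')\big)=\delta' I(e'\le e\wedge u)-\delta I(e\le e'\wedge u).$$

For $i\ne j$, put $m_{ij}(u)=Ek_u(O_i,O_j)=-m_{ji}(u)$. For a probability measure $\mu$ on the line, define the one-sided concentration function

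$$Q_\mu(t,y)=\sup_{y'\le y}\mu([y'-t,y']).$$

**Lemma 2.** For any law of the form (4),

$$m_{ij}(u)\ge\frac{p^2}{8}F\big((u-d_i,u-d_j]\cap(-\infty,b]\big)\qquad\text{if }d_i\ge d_j, \tag{6}$$

$$|m_{ij}(u)|\le2Q_F(t,u+t)\qquad\text{if }t\ge2(|d_i|+|d_j|). \tag{7}$$

*Proof.* By antisymmetry we may assume $\theta=d_i-d_j\ge0$. Condition on $V_i,V_j$ and put $v=\min\{V_i+d_i,V_j+d_j,u\}$. For independent $\xi,\xi'$ with law $F$, the conditional mean of the kernel is

$$P(\xi\le\xi'+\theta,\ \xi\le v-d_j)-P(\xi\le\xi'-\theta,\ \xi\le v-d_i).$$

The second event is contained in the first. Their difference contains

$$\{\xi\le\xi',\ v-d_i<\xi\le v-d_j\},$$

and is contained in

$$\{v-d_i<\xi\le v-d_j\}\ \cup\ \{\xi'-\theta<\xi\le\xi'+\theta,\ \xi\le v-d_j\}.$$

Given $\xi'$, each of the last two events confines $\xi$ to an interval of length at most $t$ with right endpoint at most $u+t$. This proves (7).

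If $V_i,V_j\ge b$, then $v-d_j\ge\min\{b,u-d_j\}$ and $v-d_i\le u-d_i$. The difference then contains $\{\xi'\ge b,\ u-d_i<\xi\le\min(b,u-d_j)\}$. Now (6) follows from (5). ∎

The next lemma chooses where to stop. It finds intervals on which the average density of $\mu$ controls the concentration of $\mu$, both to the left and some way to the right. A *block* is a set of consecutive scales, and $s_\Gamma$ is the largest element of a block $\Gamma$.

**Lemma 3.** Let $\mu$ be a probability measure with $\mu([b-\ell,b])\ge a>0$, and suppose that $\mathcal S\subset(0,\ell]$. Then $\mathcal S$ can be partitioned into blocks $\Gamma$, each with an interval $I_\Gamma\subset(-\infty,b]$ of length $|I_\Gamma|\ge s_\Gamma$ and right endpoint $y_\Gamma$, such that $D_\Gamma=\mu(I_\Gamma)/|I_\Gamma|$ satisfies

$$\sum_\Gamma D_\Gamma^{-1}\le K_0, \tag{8}$$

$$Q_\mu(t,\ y_\Gamma+s_\Gamma+t)\le K_0D_\Gamma\,t^2/s\qquad\text{for all }s\in\Gamma,\ t\ge s. \tag{9}$$

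The constant $K_0$ depends only on $a$ and $\ell$.

*Proof.* Let $\rho_0=\min\{t\ge0:\mu([b-t,b])\ge a/2\}$ and $\alpha=a/256$.

Each scale $s\ge\alpha\rho_0$ forms a block by itself, with $I_\Gamma=[b-s/\alpha,b]$. Then $D_\Gamma\ge a\alpha/(2s)$. Since the scales sum to at most $2\ell$, these blocks make a bounded contribution to (8). Also $D_\Gamma t^2/s\ge a\alpha/2$ and $Q_\mu\le1$, which gives (9).

It remains to treat the scales $s<\alpha\rho_0$, when $\rho_0>0$. We have $\mu([b-\ell,b-\rho_0])\ge a/2$. This interval is covered by the intervals $[b-2\rho,b-\rho]$ with $\rho=2^k\rho_0\le\ell$, $k\ge0$. The sum of $\rho_0/\rho+\rho/\ell$ over these $\rho$ is at most 4. So one of the intervals has mass at least $(a/8)(\rho_0/\rho+\rho/\ell)$. Fix this $\rho$, and let $D_0$ be that mass divided by $\rho$. Then

$$D_0\ge a/(8\ell),\qquad D_0\rho^2\ge a\rho_0/8.$$

For $y\le b$ put $\phi(y)=\min\{1,(b-y)^2/\rho^2\}$, and define

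$$\Psi(s)=\sup_{y\le b,\ t\ge s}\ \phi(y)\,\mu([y-t,y])/t.$$

This function is nonincreasing, and $D_0\le\Psi(s)\le1/s$ for $s\le\rho$. The remaining blocks are the nonempty sets

$$\Gamma=\{s\in\mathcal S:\ s<\alpha\rho_0,\ \ 2^kD_0\le\Psi(s)<2^{k+1}D_0\},\qquad k\ge0.$$

For each of them, the definition of $\Psi(s_\Gamma)$ provides $I_\Gamma$ with $|I_\Gamma|\ge s_\Gamma$ and $\phi(y_\Gamma)D_\Gamma\ge2^{k-1}D_0$. These blocks contribute at most $4/D_0$ to (8).

To prove (9), put $\beta=b-y_\Gamma$. Then

$$D_\Gamma\beta^2\ge D_\Gamma\phi(y_\Gamma)\rho^2\ge a\rho_0/16\ge16s_\Gamma.$$

Since $D_\Gamma\le1/s_\Gamma$, this also gives $\beta\ge4s_\Gamma$. If $t\ge\beta/4$, then $D_\Gamma t^2/s\ge1$ and (9) holds. If $t<\beta/4$, every $y'\le y_\Gamma+s_\Gamma+t$ satisfies $b-y'\ge\beta/2$, and hence $\phi(y')\ge\phi(y_\Gamma)/4$. Therefore

$$\mu([y'-t,y'])\le\frac{t\Psi(s)}{\phi(y')}\le16D_\Gamma t\le16D_\Gamma t^2/s.\qquad∎$$

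For a product law $P$ of $(O_1,\dots,O_n)$ with marginals $P_i$, and any block $\Gamma$, define the measures

$$\mathsf A_\Gamma^P=\frac1n\sum_{s\in\Gamma}s\sum_{i\in A_s}P_i,\qquad \mathsf B^P=\frac1{|B|}\sum_{j\in B}P_j.$$

For a signed measure on $\mathbb R\times\{0,1\}$, let $\|\cdot\|_*$ be the supremum of its absolute values on the sets $I\times\{0\}$ and $I\times\{1\}$, where $I$ is any interval. Define the pseudometric

$$d_*(P,P')=\max_\Gamma\|\mathsf A_\Gamma^P-\mathsf A_\Gamma^{P'}\|_*+W\|\mathsf B^P-\mathsf B^{P'}\|_*,$$

where the maximum is over all blocks.

**Lemma 4.** There are $\kappa,c_0>0$, depending only on $M,L,p$, such that $d_*(P,P')\ge c_0W^2$ for all $P\in\mathcal P_+$ and $P'\in\mathcal P_-$.

*Proof.* Primes denote the quantities belonging to $P'$. Apply Lemma 3 to $\mu=(F+F')/2$ at the point $\min\{b,b'\}$, with $\ell=\max\{2L,8M\}$ and $a=p/8$. This is allowed by (5).

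Fix a block $\Gamma$ of the resulting partition, and write $I=I_\Gamma$ and $D=D_\Gamma$. Let $U$ be uniform on the interval obtained by extending $I$ by $s_\Gamma$ at both ends. That interval has length at most $3|I|$. For $s\in\Gamma$, $i\in A_s$ and $j\in B$, put

$$\zeta_{ij}=|\eta_i|+|\eta_j|+|\eta_i'|+|\eta_j'|.$$

We claim that

$$s\,E\{m_{ij}(U)-m'_{ij}(U)\}\ge D\,(c_1s^2-K_1\zeta_{ij}^2), \tag{10}$$

where $c_1=p^2/48$ and $K_1$ does not depend on $\kappa$.

Suppose first that $\zeta_{ij}\le s/8$. Then $d_i\ge3s/8$, $d_j\le s/8$, $d_i'\le-3s/8$ and $d_j'\ge-s/8$. Since $I$ lies to the left of both $b$ and $b'$, (6) gives

$$m_{ij}(u)-m'_{ij}(u)\ge\frac{p^2}8\Big\{F\big(I\cap(u-\tfrac{3s}8,u-\tfrac s8]\big)+F'\big(I\cap(u+\tfrac s8,u+\tfrac{3s}8]\big)\Big\}.$$

When $u=U$, each point of $I$ falls in each of the two windows with probability at least $s/(12|I|)$. The expectation of the right side is thus at least $(p^2/8)\cdot2\mu(I)s/(12|I|)=c_1Ds$. This proves (10) in the first case.

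Now suppose that $\zeta_{ij}>s/8$, and put $t=50\zeta_{ij}>s$. Since $W\le2s$, both $2(|d_i|+|d_j|)$ and $2(|d_i'|+|d_j'|)$ are at most $6s+2\zeta_{ij}\le t$. By (7) and (9),

$$|m_{ij}(U)|+|m'_{ij}(U)|\le8Q_\mu(t,y_\Gamma+s_\Gamma+t)\le8K_0Dt^2/s.$$

As $s^2<64\zeta_{ij}^2$, (10) follows in this case too.

When either argument is fixed, $k_u$ is a signed sum of at most three indicators of the sets defining $\|\cdot\|_*$. By (3), $\mathsf A_\Gamma^{P'}$ has total mass at most $W$. Hence, for every $u$,

$$\Big|\iint k_u\,d\mathsf A_\Gamma^P\,d\mathsf B^P-\iint k_u\,d\mathsf A_\Gamma^{P'}\,d\mathsf B^{P'}\Big|\le3d_*(P,P').$$

Put $u=U$, take expectations and use (10) to obtain

$$\frac{3d_*(P,P')}{D_\Gamma}\ge\frac1{n|B|}\sum_{s\in\Gamma}\sum_{i\in A_s}\sum_{j\in B}(c_1s^2-K_1\zeta_{ij}^2).$$

Finally, sum over the blocks of the partition. Since $|B|\ge n/4$,

$$\frac1{n|B|}\sum_{i=1}^n\sum_{j\in B}\zeta_{ij}^2\le40\kappa^2W^2.$$

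By (3) and (8), $3K_0d_*(P,P')\ge(c_1/16-40K_1\kappa^2)W^2$. A sufficiently small $\kappa$ completes the proof. ∎

*Proof of Lemma 1.* Let $\hat P$ be the point mass at the observed $(O_1,\dots,O_n)$. Accept $g_1$ if $d_*(\hat P,P)<c_0W^2/2$ for some $P\in\mathcal P_+$, and accept $g_2$ otherwise. The acceptance region is the projection of a Borel set, jointly in the data and the values $g_k(X_i)$, so it is universally measurable. By Lemma 4, an error under a law $P\in\mathcal P_+\cup\mathcal P_-$ implies $d_*(\hat P,P)\ge c_0W^2/2$.

For $i\in A_s$ write $s(i)=s$. For each value of $\delta_i$, the sets $\{i:s(i)\in\Gamma,\ e_i\in I\}$ are traces of rectangles in the plane, which form a Vapnik–Chervonenkis class. We use symmetrization, Dudley's entropy bound and the uniform covering bound for such classes (ref. [18], sections 2.2, 2.3 and 2.6), with weights proportional to $s(i)^2$. They give

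$$E\,d_*(\hat P,P)\le\frac Kn\Big(\sum_ss^2|A_s|\Big)^{1/2}+\frac{KW}{\sqrt{|B|}}\le\frac{KW}{\sqrt n}.$$

Changing $O_i$ changes $d_*(\hat P,P)$ by at most $s/n$ if $i\in A_s$, and by at most $W/|B|$ if $i\in B$. The squares of these bounds sum to at most $5W^2/n$. When $nW^2$ exceeds a suitable constant, the bounded differences inequality gives

$$P\{d_*(\hat P,P)\ge c_0W^2/2\}\le\exp(-c_0^2nW^2/40).$$

For smaller $nW^2$ the assertion is trivial after increasing $K$. ∎

*Proof of Theorem 1.* We first express Lemma 1 in terms of $\|\cdot\|$. There are $\kappa_1,c_2>0$ such that, for $g_1,g_2\in\mathcal G$ and $\Delta=\|g_1-g_2\|$,

$$\|h^\circ-g_1\|\le\kappa_1\Delta\quad\Longrightarrow\quad P(\text{the test rejects }g_1)\le Ke^{-c_2n\Delta^2}, \tag{11}$$

and likewise for $g_2$. In case (i) this is Lemma 1. In case (ii), put $\varphi=g_1-g_2$. Then $\operatorname{Var}\varphi(X_1)\ge b_1\Delta^2$, and

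$$n|\varphi|_n^2\ge\sum_{i\le n/2}\tfrac12\{\varphi(X_{2i})-\varphi(X_{2i-1})\}^2,\qquad n|h-g_1|_n^2\le\sum_{i\le n}(h^\circ-g_1)^2(X_i).$$

Both sums have independent, bounded, nonnegative terms. Take $\kappa_1^2=\kappa^2b_1/(12b_2)$. Chernoff's bounds show that, outside an event of probability $2e^{-cn\Delta^2}$,

$$|\varphi|_n^2\ge b_1\Delta^2/6,\qquad |h-g_1|_n^2\le2b_2\kappa_1^2\Delta^2.$$

Lemma 1, applied conditionally on the regressors, now gives (11).

Set $\sigma_0^2=\max\{8/c_2,L^2\}$. For each integer $j\ge0$ with $t_j=2^j/\sqrt n\le2M$, let $T_j$ be a maximal subset of $\{g\in\mathcal G:\tilde R(g)\le t_j^2\}$ whose points are at mutual distances greater than $4t_j$.

For $g\in T_j$, Markov's inequality gives $P_g(\|\tilde h-g\|>2t_j)\le1/4$. Thus $\tilde h$ identifies the members of $T_j$ with error probability at most $1/4$. The Kullback divergence between the Gaussian experiments at $g$ and $g'$ is $n\|g-g'\|^2/(2\sigma_0^2)$. Fano's inequality therefore yields, for every $g'\in\mathcal G$ and $R>0$,

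$$\#\{g\in T_j:\|g-g'\|\le R\}\le\exp(1+nR^2/\sigma_0^2). \tag{12}$$

In particular, $T=\bigcup_jT_j$ is finite. If it is empty, put $\hat h=0$.

For $g\in T$, let $t(g)=\min\{t_j:g\in T_j\}$. Compare each pair $g,g'\in T$ as follows. If $\|g-g'\|\le\max\{t(g),t(g')\}$, the function with the smaller value of $t$ wins, with ties broken by a fixed order. Otherwise the test of Lemma 1 decides. Let $\hat h$ minimize over $T$ the quantity

$$\mathcal D(g)=\max\{\|g-g'\|:\ g'\text{ beats }g\},\qquad \max\emptyset=0.$$

Since one of any two functions beats the other, $\|\hat h-g\|\le\mathcal D(g)$ for every $g\in T$.

Fix $g\in\mathcal G$. We may assume $\tilde R(g)+1/n\le M^2$, since otherwise the bound in (2) for this $g$ follows from $\|\hat h-h^\circ\|\le4M$. There is then an index $j$ with $\tilde R(g)\le t_j^2\le4\{\tilde R(g)+1/n\}$. By maximality, some $g^*\in T_j$ satisfies $\|g-g^*\|\le4t_j$. Put

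$$R_0=\max\{t_j,\ \|h^\circ-g^*\|/\kappa_1\},$$

and let $R\ge R_0$.

If $g'$ beats $g^*$ and $\|g'-g^*\|>R$, the comparison must have been decided by the test. Indeed, otherwise $t(g')>R\ge t(g^*)$, and $g^*$ would have won. Hence $t(g')<\|g'-g^*\|$, and (11) applies.

Put $R_k=2^kR$. The candidates with $R_k<\|g'-g^*\|\le2R_k$ come from at most $2+\log_2(\sqrt nR_k)$ of the sets $T_0,T_1,\dots$. By (11), (12) and $nR^2\ge1$,

$$P\{\mathcal D(g^*)>R\}\le K\sum_{k\ge0}\{2+\log_2(\sqrt nR_k)\}\exp\Big(\frac{4nR_k^2}{\sigma_0^2}-c_2nR_k^2\Big)\le Ke^{-c_2nR^2/4}.$$

Integration gives $E\|\hat h-g^*\|^2\le R_0^2+K/n$. Since $\|h^\circ-g^*\|\le\|h^\circ-g\|+4t_j$, inequality (2) follows. ∎

## 3 Proof of the remaining results

*Proof of Corollary 1.* The upper bound is Theorem 1. The lower bound holds because uncensored data with $N(0,\sigma_1^2)$ errors satisfy A3. For the last assertion, multiply the Gaussian responses by $\sigma_1/\sigma_0\le1$. This gives $R_n^g(\mathcal H,\sigma_0)\le(\sigma_0/\sigma_1)^2R_n^g(\mathcal H,\sigma_1)$. ∎

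*Proof of Corollary 2.* In the Gaussian experiment, use the orthogonal series estimate on piecewise polynomials of degree $m$ over $k^J$ equal cubes. Its risk at $h^\circ$ is at most $K(k^{-2r}+k^J/n)$. Take $k\sim n^{1/(2r+J)}$ and apply Theorem 1.

Next replace each of the finitely many values of $\hat h$ by a nearest element of $\{g^\circ:g\in\mathcal H_r\}$, up to an error $n^{-1/2}$. This preserves the rate. For $\varphi=\hat h-h^\circ$, Taylor expansion on each cube and the equivalence of norms on polynomials give

$$\|D^u\varphi\|\le K(k^{[u]}\|\varphi\|+k^{[u]-r}).$$

The result follows. ∎

*Proof of Corollary 3.* Add the constants to each $S_\lambda$. By Theorem 2 of ref. [19], a penalized least squares estimate in the Gaussian experiment satisfies, for all $g$,

$$\tilde R(g)\le K\inf_\lambda\Big\{\operatorname{dist}^2(g,S_\lambda+\mathbb R)+\frac{\sigma_0^2(N(\lambda)+x_\lambda+1)}n\Big\}.$$

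Apply Theorem 1. ∎

For Theorem 2 we need a bound for the Kaplan–Meier mean. In the rest of this section, constants may depend on the parameters listed in that theorem.

**Lemma 5.** Suppose that $E|Y|^q\le(M+\sigma)^q$ and that $C$ is independent of $Y$ with law $G$. There is an estimate $\hat a$, not depending on $G$, with $E(\hat a-EY)^2\le K\omega_n(G)$.

*Proof.* Let $S(t)=P(Y>t)$, and let $F_Y$ and $\Lambda_Y$ be the law and cumulative hazard of $Y$. Let $\hat S$ be the Kaplan–Meier estimate of $S$, and $\tau=\max_iz_i$. Put $a_n=-\int_{t\le\tau}t\,d\hat S(t)$. For continuous laws this is the average of the synthetic responses of ref. [1].

Write $N(t)=\sum_iI(z_i\ge t)$, and let $\mathcal M$ be the counting process martingale of the uncensored observations. We use two facts from ref. [20]. The predictable variation of $\mathcal M$ is $\int N(1-\Delta\Lambda_Y)\,d\Lambda_Y$. On $\{t:S(t)>0\}$, the process

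$$Z(t)=\frac{\hat S(t\wedge\tau)}{S(t\wedge\tau)}=1-\int_{s\le t\wedge\tau}\frac{\hat S(s-)}{S(s)}\frac{d\mathcal M(s)}{N(s)}$$

is a nonnegative martingale with mean one.

Let $e(s)=E(Y-s\mid Y>s)$, with $e(s)=0$ if $S(s)=0$. The survival function $SZ$ agrees with $\hat S$ up to $\tau$ and is proportional to $S$ afterwards. Computing its mean in two ways gives

$$a_n-EY=-\int_{s\le\tau}\hat S(s-)e(s)\frac{d\mathcal M(s)}{N(s)}-Z(\tau)E(Y;Y>t)\big|_{t=\tau}, \tag{13}$$

where the last term is zero if $S(\tau)=0$.

For $\beta\ge1$, let $\Omega$ be the event that $\sup Z\le\beta$ and $nS(\tau)\bar G(\tau)\le\beta$. Doob's inequality and the distribution of the maximum $\tau$ give $P(\Omega^c)\le1/\beta+e^{-\beta}$.

Write $s_1=\max\{s,1\}$ and $\tau_1=\max\{\tau,1\}$. We have $S(s-)\le Ks_1^{-q}$ and $E(Y^2;Y>s)\le Ks_1^{2-q}$. By the Cauchy–Schwarz inequality, the square of the last term of (13) is bounded on $\Omega$ by

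$$K\beta^2\tau_1^{2-q}\min\Big\{\tau_1^{-q},\ \frac{\beta}{n\bar G(\tau_1)}\Big\}\le K\beta^3\omega_n(G).$$

On $\Omega$, the integral in (13) is unchanged if we insert the predictable factor $I\{\hat S(s-)\le\beta S(s-)\}$. Since $N(s)$ is binomial,

$$E\{I(N(s)>0)/N(s)\}\le\min\{1,\ 2/(nS(s-)\bar G(s_1))\}.$$

The modified integral therefore has second moment at most

$$K\beta^2\int\frac{e(s)^2\,(1-\Delta\Lambda_Y(s))}{\max\{s_1^q,\ n\bar G(s_1)\}}\,dF_Y(s). \tag{14}$$

Put $\psi(s)=\max\{1,|s|\}^{q/2}$ and $\bar\psi(s)=E\{\psi(Y)\mid Y>s\}$. Then $e(s)\le s_1^{1-q/2}(\psi+\bar\psi)(s)$. The martingale isometry for a single uncensored observation gives the identity (cf. ref. [21])

$$\int(\psi-\bar\psi)^2(1-\Delta\Lambda_Y)\,dF_Y=\operatorname{Var}\psi(Y).$$

Hence $\int(\psi+\bar\psi)^2(1-\Delta\Lambda_Y)\,dF_Y\le10E\psi^2(Y)\le K$, and (14) is at most $K\beta^2\omega_n(G)$.

Taking $\beta=cx^{2/3}$ and using Chebyshev's inequality, we obtain

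$$P\{|a_n-EY|>x\,\omega_n(G)^{1/2}\}\le Kx^{-2/3}.$$

Let $\hat a$ be the median of seven such estimates from disjoint subsamples of size $\lfloor n/7\rfloor$, or zero if $n<7$. Note that $\omega_{\lfloor n/7\rfloor}\le14\omega_n$ for $n\ge7$, and that $\omega_n\ge1/n$. The median deviates only if four of the estimates do, so its tail bound is $Kx^{-8/3}$. Integration proves the lemma. ∎

*Proof of Theorem 2.* By Cantelli's inequality, A3 holds with $p=p_0v_0^2/(\sigma^2+v_0^2)$ and $L=2\sigma/\sqrt p$. Choose a constant $0<\theta\le a_0/(M+a_0)$ so small that $N(0,\theta^2\sigma_0^2)\in\mathcal F_q$. By convexity, $\theta h^\circ\in\mathcal H$ for every $h\in\mathcal H$.

Multiply the Gaussian responses by $\theta$, apply a nearly minimax complete-data estimate, and divide the result by $\theta$. This gives $\tilde h$ with $\tilde R(h^\circ)\le2\theta^{-2}R_n(\mathcal H)$ for all $h\in\mathcal H$. Since $EY=\int h\,d\nu$, Theorem 1 and Lemma 5 yield

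$$E\|\hat h+\hat a-h\|^2\le K\{R_n(\mathcal H)+\omega_n(G)\}.$$

Conversely, censoring can be simulated from complete data, so $R_n(\mathcal H,G)\ge R_n(\mathcal H)$. For the other term, fix $t\ge1$ and put

$$\pi=ct^{-q},\qquad \vartheta^2=\min\{1,\ t^q/(n\bar G(t))\}.$$

Consider two models in which $Y$ is independent of $X$ and takes the values $0,2t,3t$ with probabilities $1-2\pi$, $\pi(1\mp\vartheta)$, $\pi(1\pm\vartheta)$. For small $c$, their constant regression functions lie in $[0,a_0]$ and their error laws lie in $\mathcal F_q$.

Given $C<2t$, an observation has the same law in both models. The squared Hellinger distance for one observation is thus at most $4\pi\vartheta^2\bar G(t)\le4c/n$. The two means differ by $2\pi\vartheta t$. Le Cam's two-point bound gives

$$R_n(\mathcal H,G)\ge c'\,t^{2-q}/\max\{t^q,n\bar G(t)\}.$$

Taking the supremum over $t$ completes the proof. ∎

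*Proof of Corollary 4.* Put $\alpha=2r/(2r+J)$ and $\chi=(2q-2)/\alpha-q=q-2+(q-1)J/r$. We have $R_n(\mathcal H_r)\sim n^{-\alpha}$: the lower bound is that of ref. [2], and the upper bound is attained by the series estimate above with a basis orthonormal for $\nu$. It remains to decide when $\omega_n(G)=O(n^{-\alpha})$.

If $\bar G(t)\ge ct^{-\chi}$ for $t\ge1$, then

$$\max\{t^q,n\bar G(t)\}\ge t^{q(1-\alpha)}(n\bar G(t))^\alpha\ge c^\alpha n^\alpha t^{2-q},$$

so $\omega_n(G)=O(n^{-\alpha})$.

Conversely, suppose that $\omega_n(G)\le Kn^{-\alpha}$, and define $u_n$ by $u_n^{2-2q}=2Kn^{-\alpha}$. For large $n$, the definition of $\omega_n$ forces $\bar G(u_n)\ge2u_n^q/n\ge cu_n^{-\chi}$. Since $\bar G$ is monotone and $u_{n+1}/u_n\to1$, the criterion follows. ∎

*Proof of Theorem 3.* Divide $[0,1]^J$ into $k^J$ equal cubes. On the $j$th cube take a smooth function $\psi_j$ with values in $[0,1]$, positive in the interior and vanishing with all its derivatives on the boundary. Let $\varphi=\eta\sum_jU_j\psi_j$, where the $U_j$ are independent and uniform on $[0,1]$. Choose $0<\eta<1/6$ so small that $\varphi+1/2$ and $\varphi+2/3$ always belong to $\mathcal H_r$.

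Let $Y=\varphi(X)+\xi$ with $\xi\in\{0,1\}$. For $0<\zeta<1$, consider two families of models:

- $P(\xi=1)=1/2$, and $C=\varphi(X)-\zeta$ with probability $1/3$;
- $P(\xi=1)=2/3$, and $C=\varphi(X)+\zeta$ with probability $1/2$.

In both families, $C=2$ otherwise. In the first, $(z-\varphi(X),\delta)$ is uniform on $\{(0,1),(1,1),(-\zeta,0)\}$. In the second it is uniform on $\{(0,1),(1,1),(\zeta,0)\}$.

With probability at least $1-n^2/k^J$, the regressors lie in the interiors of distinct cubes. Given such regressors, the $\varphi(X_i)$ are independent and uniform on nondegenerate intervals. Average each family over the $U_j$. As $\zeta\to0$, the upper limit of the total variation distance between the two mixtures is then at most $n^2/k^J$.

The integral of $h$ lies in $[1/2,1/2+\eta]$ in the first family and in $[2/3,2/3+\eta]$ in the second. By the two-point bound for mixtures, the maximal risk is at least $(1-n^2/k^J)(1/6-\eta)^2/4$. Let $k\to\infty$ and $\eta\to0$. ∎

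The two families have different fixed error laws. The same argument therefore shows that $F$ cannot be estimated uniformly consistently under A1–A3, although Theorem 1 applies.
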